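# The Value of Discarded Memory: One Spare Key Direction Saves Exponentially Many Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A small recurrent state can be built directly, or built large and then projected once the prompt has been read. Both routes pass the same payload to generation. We ask whether they can leave the same states behind, allowing every sequence of bounded writes. For Gated Linear Attention (GLA) they can, and we determine the common reachable set exactly. For the delta rule, including Gated DeltaNet, they cannot. One discarded key direction can shorten the required prompt exponentially, while further directions add nothing. Writing the $2\times2$ matrix $3I$ with values of norm at most one takes 6 tokens with additive updates, 18 with the delta rule and a spare direction, and about $5.4\times10^{13}$ with the delta rule alone. The cause is an exchange law: once all singular values exceed the value bound, raising one requires lowering others at an explicit rate. We use this law to find the prompt length needed for every large state, with the sharp leading constant and an error bound valid in every dimension. We also determine the growth order of the number of distinguishable states for all three memories. Under the delta rule, the saved payload therefore does not determine what a memory can hold.

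## 1 Introduction

A recurrent language model uses its state for two purposes. The state is a workspace while the prompt is read, and afterward it is the only record of that prompt. *The Value of Memory in Language Models* (Anonymous, 2027) isolates the second purpose with a causal cut. It bounds the number of robustly accessible outputs by a packing number of the states that can cross the cut. To vary memory experimentally, it runs a dense GLA model and keeps only $r$ key directions of each final state. Its authors point out that this reduces the saved payload without reducing working memory.

That intervention raises a question of its own. **Is a memory projected to $r$ key directions equivalent to a memory that only ever had $r$ key directions?** Generation never sees the discarded directions, so any value they have must come from helping to write the retained ones. Existing bounds do not settle the question. They enclose the reachable states using rank and norm, and they assign the same enclosure to GLA and Gated DeltaNet.

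The answer depends on the update rule. An additive write leaves existing content in place, so it has no use for extra room. A delta write erases content along its key, and it is lossless when that key points in an empty direction. A sliding-tile puzzle gives the right picture: the empty square holds nothing, but the other tiles move by using it. A delta memory with a spare direction always has such a square. A full memory can still change through partial writes, but to raise its smallest singular value it must first build up the others and then spend them. We compute how much it must spend.

Our contributions are:

- We determine exactly the reachable states of GLA and of projected delta memory, for every prompt length, gate bound, and dimension (Theorem 4.1).
- We prove an exchange law for full delta memory and a matching construction (Theorem 5.1). Together they give the asymptotically sharp prompt cost of every large state and an exponential separation from projected memory (Theorem 5.2 and Corollary 5.3).
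- We find the growth order of the memory term in the accessibility bound (Theorem 5.4). We also show that the obstruction persists for write strengths bounded below 2 and disappears at 2 (Proposition 5.5).

## 2 Related work

**Prompt accessibility and retained memory.** Meyer et al. (2026) count the outputs of a frozen transformer through packing arguments. The closest work is Anonymous (2027), from which we take the causal cut, the bounded-write model, and the key-side projection. Its Proposition 5.1 and Corollary 5.2 give one upper bound for both update rules. We replace the underlying enclosure with matching inner and outer descriptions, which have three different growth exponents.

**State spectra and state reduction.** Nazari & Rusch (2026) relate effective rank to key conditioning and prune key channels before the recurrence runs. This produces what we call a native memory. Sun et al. (2026) study state rank and bound the change in nuclear norm under an additive write. Lindqvist & Orvieto (2026) find that recall scales similarly with state size across several update rules. Work on state tracking analyzes products of delta-rule transitions and the effect of negative eigenvalues (Grazzi et al., 2025; Siems et al., 2026). We know of no earlier characterization of the reachable spectra, or of a separation between projected and native memory.

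**Classical tools.** Our exact descriptions use the Schur–Horn theorem (Horn, 1954), in the way it is used to construct frames with prescribed norms (Antezana et al., 2007). The delta rule is a normalized LMS update, and the energy inequality in Appendix A is of a kind standard in adaptive filtering (Hassibi et al., 1996). Our potentials have the trace-minus-log-determinant form used for quasi-Newton methods by Byrd & Nocedal (1989). Here that form is applied after a Joukowski substitution, with a separate choice of branch for each singular value.

## 3 Projected and native memory at the cut

**Controlled setting.** We study one recurrent block $S_t\in\mathbb R^{d_k\times d_v}$, with $S_0=0$ and one write for each of $m$ prompt tokens. The two update rules are

$$S_t=D_tS_{t-1}+k_tv_t^\top,\qquad \|k_t\|\le1,\tag{1}$$

$$S_t=(I-\beta_tk_tk_t^\top)D_tS_{t-1}+\beta_tk_tv_t^\top,\qquad \|k_t\|=1,\quad 0\le\beta_t\le1.\tag{2}$$

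In both, $\|v_t\|\le1$ and $\|D_t\|_{\rm op}\le\gamma$, where $0<\gamma\le1$. A different value bound rescales all states.

Our impossibility results allow arbitrary gate matrices, and our constructions use only $D_t=\gamma I$. The results for (1) therefore cover GLA (Yang et al., 2024). Those for (2) cover DeltaNet (Schlag et al., 2021), Gated DeltaNet (Yang et al., 2025), and Kimi Delta Attention (Kimi Team, 2025).

**Definition 3.1 (Retained states).** Fix $\Pi\in\mathbb R^{r\times d_k}$ with orthonormal rows. Let $\mathcal G_m(d_k)$ and $\Delta_m(d_k)$ be the sets of matrices $\Pi S_m\in\mathbb R^{r\times d_v}$ produced by all admissible write sequences under (1) and (2), respectively. The memory is *native* if $d_k=r$ and *projected* if $d_k>r$. At $\gamma=1$, the *prompt cost* of a matrix is the least $m$ for which it is a retained state.

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and padded with zeros. Logarithms are natural. The effective prompt budget is

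$$B=\sum_{t=0}^{m-1}\gamma^{2t}.$$

Thus $B=m$ when $\gamma=1$, and $(1-\gamma^2)B\le1$ in all cases.

**Symmetry.** With gates $\gamma I$, replacing each $(k_t,v_t)$ by $(Ok_t,O'v_t)$ for fixed orthogonal $O,O'$ replaces each state by $OS_tO'^\top$. A construction therefore only needs to produce the right singular values.

## 4 Exact reachable states

For $p\in\{1,2\}$, define

$$\mathcal T_p=\Big\{S\in\mathbb R^{r\times d_v}:\ \sum_{i>j}\sigma_i(S)^p\le\sum_{t=j}^{m-1}\gamma^{pt}\ \text{ for every }j\ge0\Big\},\tag{3}$$

where an empty sum is zero. Each inequality compares what remains after removing the $j$ strongest directions with what remains after removing the $j$ newest writes.

**Theorem 4.1 (Reachable sets).** *For all $m,\gamma,d_v$ and $d_k\ge r$:*

1. *$\mathcal G_m(d_k)=\mathcal T_1$.*
2. *$\Delta_m(d_k)\subseteq\mathcal T_2$, and $\Delta_m(d_k)$ contains every $S\in\mathcal T_2$ of rank less than $d_k$. In particular, $\Delta_m(d_k)=\mathcal T_2$ whenever $d_k>r$.*

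Appendix A gives the proof. Discarded directions add no GLA states, and only the first discarded direction can add delta states. For additive memory ($p=1$) and projected delta memory ($p=2$), the prompt cost of $S\ne0$ is exactly

$$\max_{0\le j<\operatorname{rank}S}\Big\lceil j+\sum_{i>j}\sigma_i(S)^p\Big\rceil.\tag{4}$$

The remaining case is a native delta memory asked to hold a state of rank $r$.

## 5 The delta rule without a spare direction

From now on, assume $d_v\ge r\ge2$.

### 5.1 An exchange law for singular values

For $\sigma\ge1$, write $\sigma=\cosh\theta$ with $\theta\ge0$, and set

$$h(u)=e^u-1-u,\qquad f_\pm(\sigma)=h(\pm2\theta).$$

Both functions vanish at $\sigma=1$ and are increasing. Their sum is $4(\sigma^2-1)$, and

$$f_\pm'(\sigma)=4e^{\pm\theta},\qquad \frac{df_\pm}{d(\sigma^2)}=2(1\pm\tanh\theta),\qquad \frac{df_-}{d\log\sigma}=2(1+e^{-2\theta})\in[2,4].\tag{5}$$

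So $f_+$ grows quadratically and $f_-$ grows logarithmically. For a change from $x$ to $y$ in $[1,\infty)^r$, define the *cost* of the increases and the *yield* of the decreases by

$$P(x,y)=\sum_i\big(f_+(y_i)-f_+(x_i)\big)_+,\qquad Q(x,y)=\sum_i\big(f_-(x_i)-f_-(y_i)\big)_+.$$

We *refine* a trajectory by applying each gate first and then raising the write strength continuously from $0$ to $\beta_t$.

**Theorem 5.1 (Exchange law).** *Consider native delta memory.*

1. *If a refined trajectory passes from singular values $x$ to singular values $y$ while $\sigma_r\ge1$ throughout, then $P(x,y)\le Q(x,y)$.*
2. *If $0<P(x,y)\le(1-\epsilon)Q(x,y)$ with $\epsilon>0$, then at most $r+3Q(x,y)/\epsilon^2$ ungated writes take any state with singular values $x$ to one with singular values $y$. The lists need not be sorted.*

*Proof sketch.* Assign either $f_+$ or $f_-$ to each singular value and add the results. For each of the $2^r$ assignments, completing a square shows that a write cannot increase this sum. For the converse, represent a $2\times2$ block as $\frac12(Z+Z^{-\top})$. Stretching $Z$ along one direction then performs a delta write exactly, and the loss can be made cubic in the size of the stretch. Appendix B gives the details.

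### 5.2 The prompt cost of a state

The law suggests a strategy. First fill $r-1$ directions using the empty one. Then spend their excess to raise the last singular value. Since $f_-$ has diminishing returns, the excess should be placed on the smallest of those $r-1$ values, raising them to a common level.

For $S$ with $\sigma_r>1$, let $R>\sigma_{r-1}$ be the unique solution of

$$\sum_{i<r}\big(f_-(R)-f_-(\sigma_i)\big)_+=f_+(\sigma_r).\tag{6}$$

Define

$$E(S)=\begin{cases}\|S\|_F^2,&\sigma_r\le1,\\[2pt] 1+\sum_{i<r}\max\{\sigma_i,R\}^2,&\sigma_r>1.\end{cases}\tag{7}$$

**Theorem 5.2 (Native reachable set).** *There is an absolute constant $C$ such that, for all $d_v\ge r\ge2$, $m\ge1$, and $0<\gamma\le1$,*

$$\Big\{S:E(S)\le B-C\big(B^{6/7}+r(1+\log B)\big)\Big\}\ \subseteq\ \Delta_m(r)\ \subseteq\ \big\{S:E(S)\le B\big\}.\tag{8}$$

*In particular, the native prompt cost is always at least $E(S)$. It equals $(1+o(1))E(S)$ whenever $E(S)/(r\log r)\to\infty$.*

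The proof is in Appendix C. States with equal singular values make the separation explicit.

**Corollary 5.3 (Exponential value of one spare direction).** *Let all $r$ singular values of $S$ equal $\sigma>1$. Its prompt cost is $\lceil r\sigma\rceil$ for additive memory and $\lceil r\sigma^2\rceil$ for projected delta memory. For fixed $r$ and $\sigma\to\infty$, its native delta cost is*

$$(1+o(1))\,(r-1)\,\sigma^2\left(\frac{e^{4\sigma^2-3}}{4\sigma^2}\right)^{1/(r-1)}.\tag{9}$$

*Every state with $\sigma_r\ge\sigma$ costs at least as much as $S$.*

*Proof.* The first two costs follow from (4). Equation (6) becomes $f_-(R)=f_-(\sigma)+f_+(\sigma)/(r-1)$. Substitute

$$f_-(\sigma)=\log(4\sigma^2)-1+O(\sigma^{-2}),\qquad f_+(\sigma)=4\sigma^2-4-f_-(\sigma).$$

This shows that $E(S)=1+(r-1)R^2$ equals the expression in (9), with relative error $O(\sigma^{-2})$ uniformly in $r$. Theorem 5.2 now gives (9).

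Finally, suppose $U\Sigma V^\top$ is reachable and $\Sigma\succeq\sigma I$. Applying the contraction $\sigma V\Sigma^{-1}V^\top$ to every value produces $\sigma UV^\top$ with the same number of writes. □

The last statement makes the separation robust. Reaching any point within distance $\rho<\sigma-1$ of $S$ costs at least as much as the corresponding state with $\sigma-\rho$ in place of $\sigma$.

### 5.3 The memory term in the accessibility bound

Let $\mathsf{Pack}_{>\rho}$ denote the largest number of points at pairwise Frobenius distance greater than $\rho$.

**Theorem 5.4 (Three growth exponents).** *Fix $d_v\ge r\ge2$ and $\rho>0$. For all sufficiently large $B$, with constants depending only on $r,d_v,\rho$,*

$$\begin{aligned}
\mathsf{Pack}_{>\rho}(\mathcal G_m(d_k))&\asymp B^{\,rd_v}&&(d_k\ge r),\\
\mathsf{Pack}_{>\rho}(\Delta_m(d_k))&\asymp B^{\,rd_v/2}&&(d_k>r),\\
\mathsf{Pack}_{>\rho}(\Delta_m(r))&\asymp B^{\,(r-1)(d_v+1)/2}.
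\end{aligned}$$

Appendix D gives the proof. At equal payload, the spare direction multiplies the number of distinguishable delta states by a factor of order $B^{(d_v-r+1)/2}$. A native memory has only a constant factor more distinguishable states than its rank-deficient part.

When this block is the complete retained state, these packings bound the robustly accessible outputs of every readout (Anonymous, 2027, Theorem 4.1). The orders are attained if the prompt controls the writes freely and continuously, the continuation is long enough, and the prompt tolerance is small enough. To see this, assign distinct outputs to a largest $3\rho$-separated set of reachable states and decode by the nearest point.

### 5.4 Larger write strengths

Grazzi et al. (2025) extend the range of $\beta_t$ to permit negative transition eigenvalues. Only the endpoint of the extended range removes the obstruction.

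**Proposition 5.5 (Over-relaxed writes).** *Allow $0\le\beta_t\le b$ in (2). If $1\le b<2$, every native state satisfies $E\big(\frac{2-b}{b}S\big)\le B$. If $b=2$, the retained set is exactly $2\mathcal T_1$ for every $d_k\ge r$.*

The proof is in Appendix E.

## 6 Worked examples

Table 1 evaluates the prompt costs of states with equal singular values. The additive and projected columns are exact, and the native column contains proved bounds.

Table 1: Prompt cost at $\gamma=1$ of a state whose $r$ singular values equal $\sigma$.

| $r$ | $\sigma$ | Additive | Projected delta | Native delta |
|---|---|---|---|---|
| 2 | 2 | 4 | 8 | $>1.1\times10^{5}$ |
| 2 | 3 | 6 | 18 | between $5.36\times10^{13}$ and $5.38\times10^{13}$ |
| 64 | 4 | 256 | 1024 | $>2.4\times10^{3}$ |
| 64 | 8 | 512 | 4096 | $>2.0\times10^{5}$ |
| 64 | 16 | 1024 | 16384 | $>1.5\times10^{11}$ |

**Evaluating the bounds.** The lower bounds come from evaluating $E$. For $r=2$, put $u=2\operatorname{arcosh}R$. Equation (6) reads $u+e^{-u}=4\sigma^2-3$. Since $e^{u+e^{-u}}\le e^u+2\le4R^2$, the cost exceeds $e^{4\sigma^2-3}/4$.

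For the upper bound at $\sigma=3$, choose $x$ with $f_-(x)=32.001$. Lemma C.1 reaches singular values $(x,1)$ in fewer than $5.372\times10^{13}$ writes. The move to $(3,3)$ has $Q<29.45$ and $Q-P=10^{-3}$, so Theorem 5.1 completes it in fewer than $7.7\times10^{10}$ more.

**Forgetting turns delay into impossibility.** At $\gamma=0.99$, projected delta memory reaches $3I_2$ in 23 writes by (3). Native memory cannot reach it at any prompt length unless $1-\gamma<10^{-14}$, because $(1-\gamma^2)B\le1$.

**Where the gap begins.** For large $r$ and $\sigma$, the ratio of $E$ to the projected cost is approximately $e^{4\sigma^2/(r-1)}$. It departs from one when $\sigma^2$ is of order $r$, which corresponds to projected prompts of order $r^2$ tokens.

## 7 Discussion and Conclusion

**Projection as a memory intervention.** Within the bounded-write model, projecting a GLA state is an exact substitute for using a smaller one. This supports the intervention of Anonymous (2027). The same intervention on Gated DeltaNet would admit states that a native memory of equal size cannot form in any practical number of tokens.

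**Scope.** The impossibility results apply to every trained head that satisfies (2) and the value bound, however its writes are computed. The constructions assume free control of the writes, which a checkpoint may not provide. State size is measured relative to the value bound, and it matters for accessibility through the fixed resolution $\rho$. We report no checkpoint experiments and do not claim that the exchange law explains the low ranks observed in trained models.

**Future work.** The error term in (8) is probably not optimal. It would also be useful to test whether trained heads keep a direction empty while they read, and to extend the analysis to heads whose writes share one input.

For the delta rule, the size of the workspace and the size of the saved record are separate resources. The whole difference between them lies in a single key direction.

## A Proof of the exact descriptions

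### A.1 Sums of bounded rank-one matrices

**Lemma A.1.** *Let $a_0\ge\dots\ge a_{m-1}>0$. If $G=\sum_tG_t$ with $\operatorname{rank}G_t\le1$ and $\|G_t\|_F\le a_t$, then*

$$\sum_{i>j}\sigma_i(G)\le\sum_{t\ge j}a_t\qquad(j\ge0).$$

*Conversely, a positive semidefinite $G$ satisfying these inequalities equals $\sum_tg_tg_t^\top$ for some $g_t\in\operatorname{range}G$ with $\|g_t\|^2\le a_t$.*

*Proof.* The left side is the nuclear-norm distance from $G$ to the matrices of rank at most $j$ (Mirsky, 1960). Subtracting $G_0+\dots+G_{j-1}$ proves the first claim.

For the converse, the case $j=m$ gives $\operatorname{rank}G\le m$. List the eigenvalues as $\lambda_1\ge\dots\ge\lambda_m$, adding or removing zeros as needed. Choose $\tau\ge0$ so that the numbers $c_t=\min\{a_t,\tau\}$ sum to $\operatorname{tr}G$, and let $j_0$ count the indices with $a_t>\tau$.

For $j\ge j_0$, the hypothesis gives $\sum_{i\le j}\lambda_i\ge\sum_{t<j}c_t$. For $1\le j<j_0$, the mean of the first $j$ eigenvalues is at least the mean of the first $j_0$, which is at least $\tau$. Hence $\lambda$ majorizes $c$.

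By Horn's theorem, this majorization gives a real symmetric $m\times m$ matrix $Y$ with spectrum $\lambda$ and diagonal $c$. Let $e_i$ and $y_i$ be orthonormal eigenvectors of $G$ and $Y$ for the positive $\lambda_i$, and set $F=\sum_i\sqrt{\lambda_i}\,e_iy_i^\top$. Then $FF^\top=G$ and $F^\top F=Y$, so the columns of $F$ are the required vectors. □

### A.2 Additive memory

Unrolling (1) expresses $\Pi S_m$ as a sum of matrices of rank at most one, with norms at most $1,\gamma,\dots,\gamma^{m-1}$. Thus $\Pi S_m\in\mathcal T_1$.

Conversely, let $S=U\Sigma V^\top\in\mathcal T_1$ be a thin singular value decomposition. Lemma A.1 gives $\Sigma=\sum_tg_tg_t^\top$ with $\|g_t\|^2\le\gamma^t$. With gates $\gamma I$, the writes

$$k_{m-t}=\gamma^{-t/2}\Pi^\top Ug_t,\qquad v_{m-t}=\gamma^{-t/2}Vg_t$$

produce $S_m=\Pi^\top S$.

### A.3 Delta memory

Fix $x\in\mathbb R^{d_v}$, and put $s=D_tS_{t-1}x$, $a=k_t^\top s$, and $w=v_t^\top x$. Convexity of the square gives

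$$\|S_tx\|^2=\|s\|^2-a^2+\big((1-\beta_t)a+\beta_tw\big)^2\le\gamma^2\|S_{t-1}x\|^2+w^2.$$

Therefore

$$(\Pi S_m)^\top\Pi S_m\preceq S_m^\top S_m\preceq\sum_{t=0}^{m-1}\gamma^{2t}v_{m-t}v_{m-t}^\top.$$

Lemma A.1 and monotonicity of eigenvalues give $\Pi S_m\in\mathcal T_2$.

Conversely, let $S\in\mathcal T_2$ have rank less than $d_k$. Lemma A.1 gives $S^\top S=\sum_t\gamma^{2t}v_{m-t}v_{m-t}^\top$, with every $v_t$ in the row space of $S$ and of norm at most one. Use these values with $\beta_t=1$ and $D_t=\gamma I$.

The rows of the state stay in that row space, so its rank stays below $d_k$. At each step we can therefore choose a unit key with $k_t^\top S_{t-1}=0$. Then

$$S_t^\top S_t=\gamma^2S_{t-1}^\top S_{t-1}+v_tv_t^\top.$$

The final state has the singular values of $\Pi^\top S$, and symmetry completes the proof. □

## B Proof of the exchange law

### B.1 Monotone potentials

Assign the sign $s_i=+$ when $y_i>x_i$ and $s_i=-$ otherwise. The potential

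$$\Phi(S)=\sum_{i=1}^rf_{s_i}(\sigma_i(S))$$

changes by $P(x,y)-Q(x,y)$ between the endpoints. It suffices to show that $\Phi$ never increases. A gate cannot increase any singular value, so only writes need to be considered.

During a write starting from $X$, the state is $S(b)=X+b\,k(v-X^\top k)^\top$. Since $v-S(b)^\top k=(1-b)(v-X^\top k)$,

$$(1-b)\,S'(b)=k\big(v-S(b)^\top k\big)^\top.$$

By Rellich's theorem, a real-analytic one-parameter family of symmetric matrices has analytic eigenvalues and orthonormal eigenvectors (Kato, 1976, Chapter II). Apply it to $S(b)S(b)^\top$. The ordering of the eigenvalues changes only finitely often on $[0,1]$. Away from those points, $\sigma_i'=u_i^\top S'w_i$ for orthonormal left and right singular vectors $u_i,w_i$. With $a_i=u_i^\top k$ and $c_i=w_i^\top v$, this gives

$$(1-b)\,\sigma_i'=a_i(c_i-\sigma_ia_i).$$

We have $\sum_ic_i^2\le1$. We also have $\sum_ia_i^2=1$, because the $r$ vectors $u_i$ span the whole key space. This equality is where the absence of a spare direction enters.

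Put $\zeta_i=e^{s_i\theta_i}$, where $\sigma_i=\cosh\theta_i$, so that $2\sigma_i\zeta_i=1+\zeta_i^2$. By (5),

$$\begin{aligned}(1-b)\frac{d\Phi}{db}&=4\sum_i\zeta_ia_ic_i-2\sum_i(1+\zeta_i^2)a_i^2\\&=-2\sum_i(\zeta_ia_i-c_i)^2+2\sum_ic_i^2-2\ \le\ 0.\end{aligned}$$

Continuity handles the finitely many exceptional points and $b=1$. This proves part 1.

### B.2 An exact exchange in one write

**Lemma B.1.** *Let $0<\epsilon\le1$. Suppose one singular value is to be lowered with yield $\delta$ and another raised with cost $\delta'$, both remaining in $[1,\infty)$. If $0<\delta\le\epsilon^2/3$ and $\delta'\le(1-\epsilon)\delta$, one ungated write makes this change and preserves the other singular values.*

*Proof.* By symmetry, take the state to be diagonal. We use a key and a value supported on the two chosen coordinates, so only a $2\times2$ block changes.

Represent the decreasing singular value by $\xi_1=e^{-2\theta_1}$ and the increasing one by $\xi_2=e^{2\theta_2}$. With primes denoting targets,

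$$\xi_1<\xi_1'\le1\le\xi_2\le\xi_2'.$$

For invertible $Z$, put $J(Z)=\frac12(Z+Z^{-\top})$. Each singular value $\zeta$ of $Z$ gives the singular value $\frac12(\zeta+\zeta^{-1})$ of $J(Z)$. The current block is $J(Z)$ with $Z=\operatorname{diag}(\sqrt{\xi_1},\sqrt{\xi_2})$.

Define $g\in\mathbb R^2$ by

$$g_1^2=\frac{(\xi_1'-\xi_1)(\xi_2'-\xi_1)}{\xi_2-\xi_1},\qquad g_2^2=\frac{(\xi_2'-\xi_2)(\xi_2-\xi_1')}{\xi_2-\xi_1}.$$

Evaluating the characteristic polynomial at $\xi_1$ and $\xi_2$ shows that $Z^2+gg^\top$ has eigenvalues $\xi_1',\xi_2'$. Put $\ell_i=\log(\xi_i'/\xi_i)$ and $\ell=\ell_1+\ell_2>0$. Comparing determinants and traces, and using $h(\log\xi)=\xi-1-\log\xi$, gives

$$\|Z^{-1}g\|^2=e^\ell-1,\qquad \|g\|^2=\ell+\delta'-\delta.$$

Now choose

$$c=e^{-\ell/2},\qquad \beta=1-c,\qquad k=\frac{Z^{-1}g}{\|Z^{-1}g\|},\qquad v=\frac{1+c}{2c}\,Zk.$$

Let $A=I-\beta kk^\top$ and $Z'=A^{-1}Z$. Since $A^{-2}=I+(e^\ell-1)kk^\top$, we have $Z'^\top Z'=Z^2+gg^\top$. Thus $J(Z')$ has the target singular values. Moreover,

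$$J(Z')=A\,J(Z)+\tfrac12(A^{-1}-A)Z=A\,J(Z)+\beta kv^\top,$$

so the change is a delta write. Its value satisfies

$$\|v\|^2=\frac{1+c}{4(1-c)}\,\|g\|^2=\frac{\ell-(\delta-\delta')}{4\tanh(\ell/4)}.$$

Because $4\tanh(\ell/4)\ge\ell-\ell^3/48$, the write is admissible whenever $\delta-\delta'\ge\ell^3/48$.

It remains to check this inequality. The function $h$ is convex with $h(0)=0$, so it is superadditive on each half-line. Hence $h(-\ell_1)\le\delta$ and $h(\ell_2)\le\delta'\le\delta$. The second bound gives $\ell_2\le\sqrt{2\delta}$. Since $\delta\le1/3<h(-1)$, the first gives $\ell_1<1$. Then $h(-\ell_1)\ge\ell_1^2/3$, so $\ell_1\le\sqrt{3\delta}$. Therefore

$$\frac{\ell^3}{48}\le\frac{(\sqrt2+\sqrt3)^3}{48}\,\delta^{3/2}\le\epsilon\delta\le\delta-\delta'.\qquad\square$$

### B.3 Combining exchanges

Write $P=P(x,y)$ and $Q=Q(x,y)$. Lower the decreasing coordinates one after another, parametrized by their cumulative yield $q\in[0,Q]$. At the same time, raise the increasing coordinates one after another so that their cumulative cost is $qP/Q$.

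Cut $[0,Q]$ at the multiples of $\epsilon^2/3$ and at the at most $r-2$ points where an active coordinate changes. This gives at most $r+3Q/\epsilon^2$ pieces, and Lemma B.1 performs each in one write. This proves part 2. □

## C Proof of the native reachable-set theorem

When $\sigma_r=\sigma_r(S)>1$, write $P_0=f_+(\sigma_r)$ and $x_i=\max\{\sigma_i,R\}$ for $i<r$. By (5) and (6),

$$2\sum_{i<r}(x_i^2-\sigma_i^2)\ge P_0\ge2(\sigma_r^2-1).\tag{10}$$

Thus $E(S)\ge\|S\|_F^2$ for every $S$.

### C.1 No trajectory does better

Let $S\in\Delta_m(r)$. If $\sigma_r\le1$, Theorem 4.1 gives $E(S)=\|S\|_F^2\le B$. Assume $\sigma_r>1$.

The refined trajectory consists of finitely many closed segments separated by gates. Let $X$ be its last point with smallest singular value at most one. This point is not the final state. It is not the end of an earlier segment either, since the next gate cannot raise a singular value. By continuity, the singular values of $X$ therefore have the form $(y_1,\dots,y_{r-1},1)$.

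The state $X$ is itself reachable in at most $m$ writes, so

$$1+\sum_{i<r}y_i^2\le B.$$

For $i<r$, define

$$q_i(y)=\begin{cases}f_+(y)-f_+(\sigma_i),&1\le y\le\sigma_i,\\ f_-(y)-f_-(\sigma_i),&y\ge\sigma_i.\end{cases}$$

The exchange law from $X$ to $S$ says that $\sum_iq_i(y_i)\ge P_0$, while (6) says that $\sum_iq_i(x_i)=P_0$.

Let $\mu\in(0,2)$ be the value of $df_-/d(\sigma^2)$ at $R$. On $y<\sigma_i$, the derivative of $q_i(y)-\mu y^2$ with respect to $y^2$ is at least $2-\mu>0$. On $y>\sigma_i$, it has the sign of $R-y$. So $q_i(y)-\mu y^2$ is maximized at $x_i$, and

$$\mu\sum_{i<r}(y_i^2-x_i^2)\ge\sum_{i<r}\big(q_i(y_i)-q_i(x_i)\big)\ge0.$$

Hence $E(S)=1+\sum_{i<r}x_i^2\le B$.

### C.2 Loading the memory

**Lemma C.1.** *If $z_r\le1$ and $\sum_{i<r}z_i^2\le B-r$, native memory reaches singular values $z_1,\dots,z_r$ in $m$ writes with gates $\gamma I$.*

*Proof.* For $0\le j\le r-2$, we have $B-r\le\sum_{t=j+1}^{m-1}\gamma^{2t}$. By Theorem 4.1, a state with singular values $z_1/\gamma,\dots,z_{r-1}/\gamma,0$ is therefore reachable in $m-1$ writes.

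Make one more write with $\beta=1$. Choose its key orthogonal to the column space, and choose its value of norm $z_r$ orthogonal to the row space. The latter is possible because $d_v\ge r$. □

### C.3 Loading and then exchanging

Set

$$L=1+\log B,\qquad N=7r+\lceil5B^{5/6}L\rceil,\qquad u=\frac{18LN}{B},\qquad \lambda=\gamma^{-N}.$$

We show that $S$ is reachable whenever

$$E(S)\le B-400LN.\tag{11}$$

This proves (8), because $400LN\le C(B^{6/7}+rL)$ for an absolute constant $C$.

If $\sigma_r\le1$, apply Lemma C.1. Otherwise we load for $m-N$ steps and exchange for $N$ steps. The exchange aims at $\lambda S$ to compensate for the gates.

**Preliminary bounds.** Condition (11) implies $u\le1$ and $N\le B/2<m$. Since $\gamma^2\ge1-1/B$, Bernoulli's inequality gives

$$\lambda^2\le1+2N/B\le2,\qquad\log\lambda\le N/B.$$

Put $s=\sigma_r^2$. Then $rs\le E(S)\le B$. Also, (10), (6), and (5) give

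$$2(s-1)\le P_0\le(r-1)f_-(R)\le4r\log R\le2r\log B,$$

so $s\le rL$. Combining the two bounds on $s$ yields

$$s^3\le(B/r)^{1/2}(rL)^{5/2}=r^2B^{1/2}L^{5/2}.\tag{12}$$

**The exchange has a surplus.** Consider the move from $(\lambda e^ux_1,\dots,\lambda e^ux_{r-1},1)$ to $(\lambda\sigma_1,\dots,\lambda\sigma_r)$. By (5), its cost $P=f_+(\lambda\sigma_r)$ satisfies

$$P\le P_0+4(\lambda^2-1)s\le P_0+8rLN/B,\qquad P\le4\lambda^2s\le8s.$$

By the last formula in (5), its yield is at least

$$P_0+(r-1)\big(2(u+\log\lambda)-4\log\lambda\big)\ge P_0+r(u-N/B).$$

The yield thus exceeds the cost by at least $r(u-9LN/B)=ru/2$. Put $\eta=ru/2$. By continuity, there are starting values $z_i\in[\lambda\sigma_i,\lambda e^ux_i]$ for which the yield is exactly $Q=P+\eta$.

**The exchange is short.** Apply Theorem 5.1 with $\epsilon=\eta/Q$. By (12), the number of ungated writes is at most

$$r+\frac{3(P+\eta)^3}{\eta^2}\le r+12\eta+\frac{12P^3}{\eta^2}\le7r+\frac{76\,B^{5/2}L^{1/2}}{N^2}\le N.$$

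Pad this trajectory with $\beta=0$ to obtain states $X_0,\dots,X_N$. Multiplying its $t$-th value by $\gamma^t$ makes $\gamma^tX_t$ an admissible trajectory with gates $\gamma I$. The endpoint $\gamma^NX_N$ has the singular values of $S$.

**The starting state can be loaded.** The first $m-N$ writes have effective budget at least $B-N$. Since $\lambda^2\le e^u$ and $e^{3u}\le1+20u$ on $[0,1]$,

$$\sum_{i<r}z_i^2\le e^{3u}E(S)\le E(S)+360LN\le B-N-r.$$

Lemma C.1 therefore reaches $(z_1,\dots,z_{r-1},1)$ in $m-N$ writes. Concatenating the two phases and using symmetry produces $S$.

Finally, at $\gamma=1$ we have $B=m$. For any fixed $\delta>0$, take $m=\lceil(1+\delta)E(S)\rceil$. The error term in (8) is then $o(E(S))$ as $E(S)/(r\log r)\to\infty$, which gives the asymptotic statement. □

## D Proof of the growth exponents

Write $d=d_v$ and $B_1=\sum_{t<m}\gamma^t$. The identity $B=B_1(1+\gamma^m)/(1+\gamma)$ gives $B\le B_1\le2B$.

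Only the inequalities with $j<r$ matter in (3). Hence $\mathcal T_1$ lies between the nuclear-norm balls of radii $B_1-r$ and $B_1$. Likewise, $\mathcal T_2$ lies between the Frobenius balls of radii $\sqrt{B-r}$ and $\sqrt B$. Volume comparison in dimension $rd$ gives the first two orders.

**Native lower bound.** By Theorem 4.1, $\Delta_m(r)$ contains every matrix of rank $r-1$ with Frobenius norm at most $\sqrt{B-r}$. The matrices of rank $r-1$ form a dilation-invariant manifold of dimension $(r-1)(d+1)$. Dilating a fixed smooth patch inside the unit ball by $\sqrt{B-r}$ gives the lower bound.

**Native upper bound.** Let $S\in\Delta_m(r)$ have $\sigma_r>1$. Theorem 5.2 gives $R\le\sqrt B$, so (5) and (6) imply

$$2(\sigma_r^2-1)\le(r-1)\big(f_-(R)-f_-(\sigma_{r-1})\big)\le4r\log\frac{\sqrt B}{\sigma_{r-1}}.\tag{13}$$

Let $X$ be within $\rho/2$ of any reachable $S$, and let $s_1\ge\dots\ge s_r$ be its singular values. Then $|s_i-\sigma_i|\le\rho/2$ and $s_1\le A:=\sqrt B+\rho$. Define

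$$W(t)=\rho+\sqrt{1+2r\log(2/t)},\qquad 0<t\le1.$$

We claim that $s_r\le W(s_{r-1}/A)$ whenever $s_{r-1}>0$. This is immediate if $s_r\le1+\rho$. Otherwise $\sigma_r>1$ and $\sigma_{r-1}\ge s_{r-1}/2$, so it follows from (13).

Under Lebesgue measure on $\mathbb R^{r\times d}$, the ordered singular values have density proportional to

$$\prod_is_i^{d-r}\prod_{i<j}(s_i^2-s_j^2)$$

(Edelman & Rao, 2005). When $s_1\le A$, this is at most $A^{(r-1)d}s_r^{d-r}$. Integrating first over $s_r$, the $\rho/2$-neighborhood of $\Delta_m(r)$ has volume at most a constant times

$$A^{(r-1)d}\,A^{r-1}\int_0^1W(t)^{d-r+1}\,dt.$$

The integral is finite and independent of $B$. Balls of radius $\rho/2$ around the points of a packing are disjoint and lie in this neighborhood, which proves the upper bound. □

## E Proof for larger write strengths

Let $H=I-2kk^\top$. For $1<\beta\le b<2$, put $\beta'=2-\beta$ and $v'=-\beta v/\beta'$. Then

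$$(I-\beta kk^\top)X+\beta kv^\top=H\big[(I-\beta'kk^\top)X+\beta'kv'^\top\big].$$

Absorb each reflection $H$ into the next gate, which preserves that gate's norm. A final reflection does not change singular values. The result is a trajectory of (2) with values bounded by $b/(2-b)$. Rescaling and applying Theorem 5.2 proves the first claim.

For $b=2$, every transition still has norm at most $\gamma$, and every written rank-one term has norm at most 2. Lemma A.1 places the retained state in $2\mathcal T_1$.

Conversely, Theorem 4.1 realizes any element of $2\mathcal T_1$ by a recurrence $X_t=\gamma X_{t-1}+2k_tv_t^\top$. We may take unit keys by moving their norms into the values. Suppose the delta state is $OX_{t-1}$ with $O$ orthogonal. A write with key $k=Ok_t$, value $-v_t$, and strength 2 produces

$$\gamma HOX_{t-1}-2kv_t^\top=HOX_t.$$

By induction, the final delta state has the singular values of $X_m$. Symmetry completes the proof. □
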